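# Counting Is Asymptotically Optimal for On-line Learning of Threshold Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the optimal mistake bound for the linear threshold functions of $n$ Boolean variables is $(1+o(1))n^2$. The classical lower bound, due to Maass and Turán, is $n(n-1)/2$.

This is one case of a general result. Under every constraint on the numbers of false positive and false negative mistakes that permits $2^{o(n)}$ mistakes in all, threshold functions are as hard to learn as the hardest class of $2^{(1-o(1))n^2}$ functions. As applications we obtain the optimal trade-off between the two kinds of mistakes in this range and the optimal linear loss. The same construction gives the minimax regret, with its leading constant.

## 1 Introduction

This paper concerns the mistake-bound model of on-line learning [Lit88]. A target function is taken from a known class $F$. In each trial the learner is shown an instance, predicts its value, and is then told that value. Helmbold, Littlestone and Long [HLL00] refined the model by keeping separate counts, $M_+$ of the false positive mistakes and $M_-$ of the false negative mistakes. The learner must keep the pair $(M_+,M_-)$ inside a given region $C$, called a constraint. Related trade-offs have since been studied for learners that may abstain [SZB10, ZC16] and for learned verifiers [BBF+26].

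For each constraint $C$, the authors of [HLL00] computed a critical size $\mathrm{LFail}(C)$. Their algorithm *CCS* counts consistent functions, as the Halving Algorithm does, and satisfies $C$ for every class smaller than this. If a class is *amply splittable*, meaning that each of its subclasses can be divided by instances in every proportion, then no algorithm does better. They also pointed out that many familiar classes are not amply splittable. For such a class, their results leave open how much is lost by counting.

We answer this question for $\mathrm{HALF}_n$, the class of linear threshold functions on $\{0,1\}^n$. This class has at most $2^{n^2}$ members, so the Halving Algorithm makes at most $n^2$ mistakes. Maass and Turán [MT89, MT94] showed that $n(n-1)/2$ mistakes can be forced, adapting a construction used to count threshold functions [Mur71]. We know of no later improvement of either leading constant. Sharp mistake bounds are known for few natural classes; see [DR26] for recent work on intervals.

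The corresponding gap in the *number* of threshold functions was closed by Zuev [Zue89], who used a theorem of Odlyzko [Odl88] to show that there are $2^{(1+o(1))n^2}$ of them. A count does not give an adversary, however. If every instance of odd parity has been given the value 0, then $2^{n-1}+1$ threshold functions remain, and yet only one more mistake can be forced. To force nearly $n^2$ mistakes, an adversary needs a nearly even split in almost every trial, whichever way the learner steers the play.

Our main result (Theorem 3) is that such splits can be found, and not only in the proportion one half. It follows (Theorem 4) that if $C$ permits $2^{o(n)}$ mistakes in all, then

- $C$ can be guaranteed for $\mathrm{HALF}_n$ when $\log_2\mathrm{LFail}(C)>n^2$, and
- $C$ cannot be guaranteed when $\log_2\mathrm{LFail}(C)\le(1-\epsilon)n^2$, for fixed $\epsilon>0$ and large $n$.

Thus, to first order, a learner gains nothing from the geometry of threshold functions. The proof does not use Zuev's theorem, which it implies.

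Section 4 gives several applications. The optimal mistake bound is $(1+o(1))n^2$. If at most $K$ false negative mistakes are permitted, where $n\ll K\ll n^2$, then the best bound on false positive mistakes is $K\cdot2^{(1+o(1))n^2/K}$. Here the classical construction can give only half of the exponent. For the loss $aM_++bM_-$, the bound of [Vov90, HLL00] is asymptotically exact. Finally, when the values need not be consistent with any target, the minimax regret over $T\gg n^2$ trials is $(1+o(1))\,n\sqrt{(T\ln2)/2}$, the same as for $2^{n^2}$ arbitrary experts.

Some limit on the total number of mistakes is needed in Theorem 4, because a learner that only memorizes has $M_+\le2^n$ and $M_-=0$. We do not determine the exact trade-off when $K$ is a constant multiple of $n$.

The classical adversary fixes the weights one at a time. Once $i$ weights are fixed, their subset sums serve as a counter with $2^i$ positions, and a binary search against this counter forces $i$ mistakes. To get nearly $n$ mistakes from every weight, we instead fix all the weights together, about $\sqrt n$ digits at a time. After each such stage, the only useful instances are those on which the digits fixed so far produce a tie. These instances soon become too sparse to be relied on for a true counter.

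The adversary overcomes this by choosing two small groups of weights itself in each stage. One group is chosen after the learner has acted, and keeps the tied instances well spread (Section 3.2). The other is chosen beforehand, and imitates a counter (Section 3.3). The second step is the crux. The learner controls far more digits than the adversary, so a union bound over its choices is not available. We show that a well spread set has so few large Fourier coefficients that one choice works against everything the learner can do.

## 2 Splittable Classes

In this section we define an approximate form of ample splittability and relate it to constraints.

### 2.1 Definitions and Notation

We write $\log$ for the logarithm to base 2 and $\|\cdot\|$ for the Euclidean norm. The class $\mathrm{HALF}_n$ consists of the functions on $\{0,1\}^n$ that take the value 1 exactly where some affine function is positive. For $n\ge2$ it has at most $2^{n^2}$ members [Mur71].

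A *constraint* is a finite, downward-closed set $C$ of pairs of non-negative integers. An algorithm *guarantees* $C$ for a class $F$ if $(M_+,M_-)\in C$ for every target in $F$ and every sequence of instances. Algorithms are deterministic unless we say otherwise.

For non-empty $C$, let $\mathrm{tot}(C)$ be the largest value of $i+j$ with $(i,j)\in C$. The constraints that remain after one false positive mistake and after one false negative mistake are
$$C^+=\{(i,j):(i+1,j)\in C\},\qquad C^-=\{(i,j):(i,j+1)\in C\}.$$
Let $\mathrm{LFail}(C)$ be the least size of a non-empty class for which no algorithm guarantees $C$. Clearly LFail is monotone under inclusion of constraints. We use the following facts.

**Theorem 1 ([HLL00, Theorems 4 and 9])** *We have $\mathrm{LFail}(\emptyset)=1$, and $\mathrm{LFail}(C)=\mathrm{LFail}(C^+)+\mathrm{LFail}(C^-)$ for non-empty $C$. Algorithm CCS guarantees $C$ for every class of size less than $\mathrm{LFail}(C)$.*

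### 2.2 The splitting game

Fix a class $F$ and a number $\gamma\in(0,1/2]$. Each trial of the *splitting game* has three steps:

1. The opponent names a proportion $q\in[\gamma,1-\gamma]$.
2. The adversary names an instance.
3. The opponent assigns the instance a value, paying $\log(1/q)$ for the value 1 or $\log(1/(1-q))$ for the value 0.

We say that $F$ is *$(\gamma,L)$-splittable* if the adversary has a strategy with the following property: whenever the total paid before a trial is at most $L$, the values assigned up to and including that trial agree with some member of $F$.

**Lemma 2** *Suppose that $F$ is $(\gamma,L)$-splittable. If $C$ is a non-empty constraint with $\mathrm{tot}(C)+2\le1/\gamma$ and $\log\mathrm{LFail}(C)\le L$, then no algorithm guarantees $C$ for $F$.*

**Proof** Let $D\subseteq C$ be a non-empty constraint. Apply the recurrence of Theorem 1 to $D$, to $D^+$, to $(D^+)^+$, and so on until the empty constraint is reached. This expresses $\mathrm{LFail}(D)$ as 1 plus at most $\mathrm{tot}(D)+1$ terms, each at most $\mathrm{LFail}(D^-)$. Hence $\mathrm{LFail}(D^-)\ge\gamma\,\mathrm{LFail}(D)$, and by symmetry the same holds for $D^+$.

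Given an algorithm, we play the opponent as follows. If the remaining constraint $D$ is non-empty, we name $q=\mathrm{LFail}(D^-)/\mathrm{LFail}(D)$, pass the adversary's instance to the algorithm, and assign the value opposite to its prediction. The payments telescope, so the total paid before this trial is $\log(\mathrm{LFail}(C)/\mathrm{LFail}(D))\le L$. The values therefore stay consistent with $F$ until the remaining constraint is empty, at which point $C$ has been violated. □

The next theorem is our main result. It is proved in Section 3.

**Theorem 3** *For every $\epsilon>0$ there is a $c>0$ such that, for all sufficiently large $n$, the class $\mathrm{HALF}_n$ is $(2^{-cn},(1-\epsilon)n^2)$-splittable.*

Combining it with Theorem 1 and Lemma 2, and decreasing $c$, gives the following.

**Theorem 4** *For every $\epsilon>0$ there is a $c>0$ such that the following holds for all sufficiently large $n$ and every non-empty constraint $C$ with $\mathrm{tot}(C)\le2^{cn}$.*

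*(a) If $\log\mathrm{LFail}(C)>n^2$, then CCS guarantees $C$ for $\mathrm{HALF}_n$.*

*(b) If $\log\mathrm{LFail}(C)\le(1-\epsilon)n^2$, then no algorithm guarantees $C$ for $\mathrm{HALF}_n$.*

## 3 Threshold Functions

Here we prove Theorem 3. The construction uses $n+O(\sqrt n\log n)$ variables. This suffices, since unused variables can be added freely and $\epsilon$ is arbitrary.

### 3.1 Definitions, Notation, and Stages

Fix $\delta\in(0,1/10)$. The positive constants $c_1,c_2,\dots$ depend only on $\delta$, and all claims are for $n$ sufficiently large in terms of $\delta$. Let $p$ be a prime between $2^{\sqrt n}$ and $2^{\sqrt n+2}$, and set
$$P=\{0,\dots,p-1\},\qquad J=\left\lfloor\frac{(1-\delta)n}{\log(2p)}\right\rfloor,\qquad\rho=\frac\delta{16},\qquad\lambda=\delta n .$$
Both $p$ and $2^J$ are $2^{o(n)}$, while $\log n=o(\log p)$. All congruences are modulo $p$. The restriction of a vector $x$ to a set $A$ of coordinates is written $x_A$.

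The adversary works in $J$ *stages*, starting with $S_1=\{-1,1\}^n$. In stage $j$ it presents *queries* $(x,k)$, where $x\in S_j$ and $k$ is an integer with $|k|\le2n$. At the end of the stage it chooses $v_j\in P^n$, an integer $\tau_j$, and $\theta_j\in P$. It then sets
$$S_{j+1}=\{x\in S_j:\ v_j\cdot x\equiv\theta_j\}.$$

**Lemma 5** *Each query can be translated, at the time it is presented, into an instance with $n+O(\sqrt n\log n)$ Boolean variables so that the following holds. After the last stage there is a threshold function that, for every $j$, takes the value 1 on a query $(x,k)$ of stage $j$ exactly when $v_j\cdot x\ge pk+\tau_j$.*

**Proof** An instance consists of $x$, integers $k_1,\dots,k_J\in[-2n,2n]$, and bits $e_1,\dots,e_J$. We write each $k_i+2n$ in binary. Then
$$\ell_i=v_i\cdot x-pk_i-\theta_i+e_i(\theta_i-\tau_i+\tfrac12)$$
is an affine function of the bits of the instance.

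To translate a query $(x,k)$ of stage $j$, set $e_j=1$ and $k_j=k$, and set all other $e_i$ to 0. For $i<j$ set $k_i=(v_i\cdot x-\theta_i)/p$, which is an integer in the permitted range. For $i>j$ set $k_i=0$. This uses only choices made in earlier stages.

On this instance $\ell_i=0$ for $i<j$, and $|\ell_i|\le(n+1)p$ for $i>j$. Also $\ell_j=v_j\cdot x-pk-\tau_j+\frac12$, which has absolute value at least $\frac12$. So the affine function $\sum_i(4(n+1)p)^{-i}\ell_i$ has the sign of $\ell_j$. □

### 3.2 Keeping the tied instances well spread

For a set $I$ of coordinates, let $\chi_I(x)=\prod_{i\in I}x_i$. For a non-empty subset $S$ of a cube $\{-1,1\}^m$, let $\hat S(I)$ be the mean of $\chi_I$ over $S$. For $0<r\le1$ define
$$\Psi_r(S)=\sum_{I\ne\emptyset}r^{|I|}\hat S(I)^2,\qquad K_r(x,x')=\prod_i(1+rx_ix_i').$$
Then $K_r\ge0$, and $1+\Psi_r(S)=\mathbf E\,K_r(x,x')$ for independent uniform $x,x'\in S$.

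The next lemma shows that a few weights, chosen last, keep $\Psi$ small whatever the other weights are. Its proof adapts the collision computation behind the leftover hash lemma for subset sums [ILL89, IN96], and the sampling of coordinates from [NZ96].

**Lemma 6** *There is a constant $c_1$ with the following property. Let $S\subseteq\{-1,1\}^n$ satisfy $|S|\ge2^{\delta n}$ and $\Psi_{2\rho}(S)\le1$. Then there are a set $A$ of at most $\delta n/4$ coordinates and a pattern $\xi\in\{-1,1\}^A$ such that:*

*(a) The set $Y=\{x_{A^c}:x\in S,\ x_A=\xi\}$ is non-empty, and $\Psi_\rho(Y)\le4\Psi_{2\rho}(S)$.*

*(b) Every vector in $P^{A^c}$ extends to a $v\in P^n$ for which some set $S'=\{x\in S:v\cdot x\equiv\theta\}$ satisfies*
$$|S'|\ge\frac{|S|}{2p},\qquad\Psi_{2\rho}(S')\le\tfrac43\Psi_{2\rho}(S)+e^{-2c_1n}.$$

**Proof** Put each coordinate into $A$ independently with probability $\rho$. With $x,x'$ independent and uniform in $S$, define
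$$\psi(A)=\sum_{I\neq\emptyset}\rho^{|I\setminus A|}\hat S(I)^2,\qquad\kappa(A)=\mathbf E\big[\mathbf 1[x_A=x'_A]\,K_{2\rho}(x,x')\big].$$
The mean of $\rho^{|I\setminus A|}$ is $(2\rho-\rho^2)^{|I|}$, so the mean of $\psi(A)$ is at most $\Psi_{2\rho}(S)$.

Choose $\delta'>0$, depending only on $\delta$, so that a Hamming ball of radius $\delta'n$ has at most $2^{\delta n/2}$ points. Then $x$ and $x'$ are within distance $\delta'n$ with probability at most $2^{-\delta n/2}$, and always $K_{2\rho}\le e^{2\rho n}\le2^{\delta n/4}$. If they are farther apart, they agree on $A$ with probability at most $e^{-\rho\delta'n}$. Since $\mathbf EK_{2\rho}\le2$, the mean of $\kappa(A)$ is at most $2^{-\delta n/4}+2e^{-\rho\delta'n}$.

By Markov's inequality we can fix an $A$ for which each of $|A|$, $\psi(A)$ and $\kappa(A)$ is at most four times its mean. Then $|A|\le\delta n/4$, and $\frac43p\,\kappa(A)\le e^{-2c_1n}$ for a suitable $c_1$.

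For (a), let $\pi_\xi$ be the fraction of $S$ with $x_A=\xi$, and let $Y_\xi$ be the corresponding set. Summing over the patterns that occur,
$$1+\psi(A)=\mathbf E\Big[\prod_{i\in A}(1+x_ix'_i)\prod_{i\notin A}(1+\rho x_ix'_i)\Big]=2^{|A|}\sum_\xi\pi_\xi^2\,(1+\Psi_\rho(Y_\xi)).$$
Since $2^{|A|}\sum_\xi\pi_\xi^2\ge1$, some $\xi$ has $\Psi_\rho(Y_\xi)\le\psi(A)$.

For (b), choose $v_A$ uniformly from $P^A$. If $x_A\ne x'_A$, then $v\cdot x\equiv v\cdot x'$ with probability exactly $1/p$. Let $S^\theta=\{x\in S:v\cdot x\equiv\theta\}$ and $\pi_\theta=|S^\theta|/|S|$. The quantity
$$\sum_\theta\pi_\theta^2\,(1+\Psi_{2\rho}(S^\theta))=\mathbf E\big[\mathbf 1[v\cdot x\equiv v\cdot x']\,K_{2\rho}(x,x')\big]$$
therefore has mean at most $(1+\Psi_{2\rho}(S))/p+\kappa(A)$. Fix a $v_A$ for which it is no larger than this. As $\sum_\theta\pi_\theta^2\ge1/p$, we get
$$\sum_\theta\pi_\theta^2\,\Psi_{2\rho}(S^\theta)\le\Psi_{2\rho}(S)/p+\kappa(A).$$
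The residues with $\pi_\theta<1/(2p)$ contribute at most $1/(4p)$ to $\sum_\theta\pi_\theta^2$, so the others contribute at least $3/(4p)$. One of the latter thus has $\Psi_{2\rho}(S^\theta)\le\frac43\Psi_{2\rho}(S)+\frac43p\,\kappa(A)$. □

From here to the end of Section 3.4, $Y$ is a non-empty subset of $\{-1,1\}^m$ with
$$(1-\delta/4)n\le m\le n,\qquad\Psi_\rho(Y)\le e^{-c_1n},\tag{1}$$
and $x$ is uniform in $Y$. Linear forms in $x$ of moderate length behave as they do on the whole cube.

**Lemma 7** *Let $c_2=\min\{1,c_1\rho/2\}$. If $\eta\in\mathbf R^m$ and $\|\eta\|^2\le c_2n$, then*
$$\Big|\mathbf E\,e^{\mathrm i\eta\cdot x}-\prod_i\cos\eta_i\Big|\le e^{-c_1n/4}\qquad\text{and}\qquad\frac12\le\frac{\mathbf E\,e^{\eta\cdot x}}{\prod_i\cosh\eta_i}\le2 .$$

**Proof** Expand $e^{\mathrm i\eta\cdot x}=\prod_i(\cos\eta_i+\mathrm ix_i\sin\eta_i)$ and $e^{\eta\cdot x}/\prod_i\cosh\eta_i=\prod_i(1+x_i\tanh\eta_i)$. In both, the coefficient of $\chi_I$ has absolute value at most $\prod_{i\in I}|\eta_i|$. By the Cauchy–Schwarz inequality, the terms with $I\ne\emptyset$ change the expectation by at most
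$$\Psi_\rho(Y)^{1/2}\prod_i(1+\eta_i^2/\rho)^{1/2}\le e^{-c_1n/2+\|\eta\|^2/(2\rho)}\le e^{-c_1n/4}.\qquad\Box$$

### 3.3 A substitute for a counter

Divide the $m$ coordinates into a set $U$ of size $\lceil\delta n\rceil$ and the remaining set $W$. Then $|W|\ge(1-1.3\delta)n$.

We would like weights $u$ on $U$ that make the residue of $u\cdot x_U$ uniform and independent of $x_W$. This may be impossible, since $x_W$ may determine $x_U$. The next lemma gives weights for which the residue appears so to every test that reads two linear forms in $x_W$. The last step of its proof is the standard large-values argument of Halász and Montgomery [Mon71].

**Lemma 8** *There is a constant $c_3$ such that, for every $Y$ satisfying (1), some $u\in P^U$ has the following property. Let $w,d,d'\in\mathbf Z^W$ have entries less than $p$ in absolute value, let $t\in\mathbf Z$, and let $G:\mathbf Z^2\to[-1,1]$. Then*
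$$\Big|\mathbf E\Big[\Big(\mathbf 1[u\cdot x_U+w\cdot x_W+t\equiv0]-\frac1p\Big)\,G(d\cdot x_W,\,d'\cdot x_W)\Big]\Big|\le(2np)^2e^{-c_3n}.$$

**Proof** Let $g=\lceil2\pi/\sqrt{c_2}\rceil$ and $\beta=\sqrt\delta\,(eg)^{-1/\delta}$. Choose $c_3$ with $2c_3<\min\{1,\beta^2/2,c_1/4\}$. Call $u\in P^U$ *bad* if there is a vector $\omega(u)\in[0,2\pi)^m$, equal to $2\pi u/p$ on $U$, with
$$|\mathbf E\,e^{\mathrm i\omega(u)\cdot x}|>e^{-c_3n}.$$
We claim that the fraction of bad vectors is less than $1/p$.

Suppose not, and let $s=|U|$. Cut $[0,2\pi)^m$ into $g^m$ cubes of side $2\pi/g$. One cube contains $\omega(u)$ for at least $p^{s-1}g^{-n}$ bad vectors $u$. Among these points choose a maximal family $\omega_1,\dots,\omega_M$ with pairwise distances at least $\beta\sqrt n$.

A ball of radius $r$ in $\mathbf R^s$ contains at most $(\sqrt{2\pi e}\,(r/\sqrt s+\frac12))^s$ integer points, by comparison of volumes. For $r=\beta\sqrt n\,p/(2\pi)$ this is at most $(\beta p/\sqrt\delta)^s$. So at most this many of the points $\omega(u)$ lie within $\beta\sqrt n$ of any one $\omega_j$. By maximality, and since $s\ge\delta n$,
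$$M\ge g^{-n}(\sqrt\delta/\beta)^s/p\ge e^n/p .$$

Let $\zeta$ be the difference of two distinct members of the family. Its entries are at most $\sqrt{c_2}\le1$ in absolute value, so $\beta^2n\le\|\zeta\|^2\le c_2n$. Since $0\le\cos y\le e^{-y^2/2}$ for $|y|\le1$, Lemma 7 gives
$$|\mathbf E\,e^{\mathrm i\zeta\cdot x}|\le e^{-\beta^2n/2}+e^{-c_1n/4}.$$
Choose complex numbers $\sigma_j$ of modulus 1 that make each $\sigma_j\mathbf E\,e^{\mathrm i\omega_j\cdot x}$ positive, and let $Z=\frac1M\sum_j\sigma_je^{\mathrm i\omega_j\cdot x}$. Then
$$e^{-2c_3n}<|\mathbf EZ|^2\le\mathbf E|Z|^2\le pe^{-n}+e^{-\beta^2n/2}+e^{-c_1n/4}.$$
This is false for large $n$, which proves the claim.

Multiplication by a non-zero residue permutes $P^U$. Hence there is a $u$ such that none of $u,2u,\dots,(p-1)u$, reduced modulo $p$, is bad. Now use the identity
$$\mathbf 1[y\equiv0]-\frac1p=\frac1p\sum_{h=1}^{p-1}e^{2\pi\mathrm ihy/p}.$$
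Both arguments of $G$ lie strictly between $-np$ and $np$. On this range $G$ is a combination of the $(2np)^2$ characters of $(\mathbf Z/2np\mathbf Z)^2$, with coefficients of modulus at most 1. Each product of such a character with a term of the identity has the form $e^{\mathrm i\omega\cdot x}$, times a constant of modulus 1, where $\omega_U=2\pi hu/p$. Its expectation thus has modulus at most $e^{-c_3n}$. Summing gives the lemma. □

### 3.4 Splitting a set of weight vectors

Fix $u$ as in Lemma 8. The weights on $W$ are those the learner must discover. Say that $v\in P^W$ *gives the value* 1 to $(x,k)$ if
$$v\cdot x_W+u\cdot x_U\ge pk,$$
and the value 0 otherwise.

For non-empty $V\subseteq P^W$, let $R(V)$ be the least $r\ge n^2$ such that $V$ lies in a ball of radius $r$ centered at a point of $P^W$. Then $R$ is monotone under inclusion, and
$$R(P^W)\le p\sqrt n,\qquad\text{while}\qquad R(V)<2n^2\ \text{ implies }\ |V|\le n^{3n}.\tag{2}$$
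Call a probability distribution $\pi$ with support $V$ *round* if $R(V)\ge2n^2$ and
$$\pi(V')\le e\,\big(R(V')/R(V)\big)^\lambda\quad\text{for all non-empty }V'\subseteq V.\tag{3}$$

For the rest of this subsection, fix a round $\pi$. Let $R=R(V)$, and let $w\in P^W$ be the center of a ball of radius $R$ containing $V$. Draw $v$ and $v'$ from $\pi$, independently of each other and of $x$. Put $a=(v-w)/R$ and $a'=(v'-w)/R$. These vectors have norm at most 1.

**Lemma 9** *We have $\Pr(\|a\|\le1-n^{-1/2})\le3e^{-\delta\sqrt n}$. For every vector $y$ with $\|y\|\le1$ and every $t>0$, we have $\Pr(a\cdot y\ge t)\le3e^{-\lambda t^2/2}$. Finally, $\mathbf E\sum_ia_i^4\le48/(\delta^2n)$.*

**Proof** Consider any ball of radius $rR$, where $\frac12\le r\le1$. Project its center onto $[0,p-1]^W$ and round the result. This shows that the part $V'$ of $V$ inside the ball, if non-empty, has $R(V')\le rR+\sqrt n$. By (3), its probability is at most $e\,r^\lambda(1+n^{-3/2})^\lambda\le3r^\lambda$. The first claim follows.

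For the second we may assume that $\|y\|=1$ and $t\le1$. If $a\cdot y\ge t$, then $\|a-ty\|^2\le1-t^2\le e^{-t^2}$. So we can apply the same bound with $r=e^{-t^2/2}$.

Integrating this tail bound gives $\mathbf E\,a_i^4\le\int_0^\infty24t^3e^{-\lambda t^2/2}\,dt=48/\lambda^2$, and the third claim follows. □

For $z\ge0$ define
$$\varphi_z(x)=\pi\{v:(v-w)\cdot x_W\ge zR\}.$$
We next show that the first two moments of $\varphi_z$ are enough to place it in a prescribed interval. The use of second moments to control typical projections goes back to Sudakov and to Diaconis and Freedman [DF84].

**Lemma 10** *There is a constant $c_4<c_3/3$ such that, for every $q\in[e^{-c_4n},\frac12]$, some $z\ge0$ satisfies*
$$\mathbf E\big[(\varphi_z(x)-q^{1+\delta})(q-\varphi_z(x))\big]\ge e^{-3c_4n}.$$

**Proof** Let $Z=a\cdot x_W$ and $Z'=a'\cdot x_W$. Put $m_1=\Pr(Z\ge z)$ and $m_2=\Pr(Z\ge z,\ Z'\ge z)$. The expectation in question is
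$$(q+q^{1+\delta})m_1-m_2-q^{2+\delta}.\tag{4}$$
Let $\sigma=\delta/100$. Choose $c_4<c_3/3$ so that $12c_4\le c_2$ and $3c_4\le\sigma^2\delta^2/2048$. Let $q_0>0$ be sufficiently small in terms of $\delta$. We consider two cases.

Suppose first that $q\le q_0$. Define $z$ by $e^{-z^2/2}=q^{1+\delta/2}$. Then $z^2\le3c_4n$, so Lemma 7 applies to all vectors of norm at most $2z$.

By Lemma 9, $a\cdot a'>\sigma$ with probability at most $3e^{-\lambda\sigma^2/2}\le3e^{-z^2}$. For any other fixed $a$ and $a'$ we have $\|a+a'\|^2\le2+2\sigma$. Lemma 7 and the inequality $\cosh y\le e^{y^2/2}$ then give
$$\Pr_x(Z+Z'\ge2z)\le e^{-2z^2}\,\mathbf E_xe^{z(Z+Z')}\le2e^{-(1-\sigma)z^2}.$$
Hence $m_2\le5e^{-(1-\sigma)z^2}\le5q^{2+0.97\delta}$.

We bound $m_1$ from below by Cramér's tilting argument. By Lemma 9, with probability at least $\frac12$ we have both $\|a\|\ge1-n^{-1/2}$ and $\sum_ia_i^4\le192/(\delta^2n)$. Fix such an $a$, and let $s=(1+\sigma)z$. Since $\ln\cosh y\ge y^2/2-y^4/12$,
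$$\mathbf E_xe^{sZ}\ge\tfrac12\exp\Big(\frac{s^2}2-\frac{4z^2}{\sqrt n}-\frac{256z^4}{\delta^2n}\Big)\ge\tfrac12e^{s^2/2-\sigma^2z^2/4}.$$
On the other hand,
$$\mathbf E_x[e^{sZ};\,Z<z]\le e^{\sigma z^2}\,\mathbf E_xe^{zZ}\le2e^{s^2/2-\sigma^2z^2/2},$$
$$\mathbf E_x[e^{sZ};\,Z>(1+2\sigma)z]\le e^{-\sigma(1+2\sigma)z^2}\,\mathbf E_xe^{(1+2\sigma)zZ}\le2e^{s^2/2-\sigma^2z^2/2}.$$
Because $q_0$ is small, $\sigma z$ is large. So the range $z\le Z\le(1+2\sigma)z$ contributes at least $\frac14e^{s^2/2-\sigma^2z^2/4}$ to $\mathbf E_xe^{sZ}$. Dividing by $e^{s(1+2\sigma)z}$ gives $\Pr_x(Z\ge z)\ge\frac14e^{-(1+8\sigma)z^2/2}$. Therefore $m_1\ge\frac18q^{1+0.62\delta}$.

It follows that (4) is at least $\frac18q^{2+0.62\delta}-6q^{2+0.97\delta}$. For small $q_0$ this is at least $q^3\ge e^{-3c_4n}$.

Now suppose that $q_0<q\le\frac12$. Choose $z$ so that a standard normal variable exceeds $z$ with probability $\bar q=(q+q^{1+\delta})/2$. By Lemma 9, with probability $1-o(1)$ both norms $\|a\|$ and $\|a'\|$ are at least $1-n^{-1/2}$, while $|a\cdot a'|$ and all $|a_i|$ and $|a_i'|$ are at most $n^{-1/4}$.

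Along any sequence of such pairs, Lemma 7 shows that the characteristic function of $(Z,Z')$ tends to that of two independent standard normal variables. Thus $m_1=\bar q+o(1)$ and $m_2=\bar q^2+o(1)$, uniformly in $Y$, $\pi$ and $q$. So (4) equals $(q-q^{1+\delta})^2/4+o(1)$, which is bounded below by a positive constant. □

The substitute counter turns this moment inequality into a query.

**Lemma 11** *Let $\pi$ be round, let $q\in[e^{-c_4n},\frac12]$, and let $y\in\{0,1\}$. Then there are an $x\in Y$ and an integer $k$ with $|k|\le2n$ such that the vectors giving the value $y$ to $(x,k)$ have probability between $q^{1+\delta}$ and $q$ under $\pi$.*

**Proof** Suppose that $y=1$. Take $z$ from Lemma 10, let $t=\lceil zR\rceil$, and define
$$G(r,r')=(\mathbf 1[r\ge t]-q^{1+\delta})(q-\mathbf 1[r'\ge t]).$$
Apply Lemma 8 with $d=v-w$ and $d'=v'-w$, and average over $v$ and $v'$. This gives
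$$\mathbf E\big[\mathbf 1[u\cdot x_U+w\cdot x_W+t\equiv0]\,(\varphi_z(x)-q^{1+\delta})(q-\varphi_z(x))\big]\ge\frac{e^{-3c_4n}}p-(2np)^2e^{-c_3n}>0 .$$
So some $x\in Y$ satisfies the congruence and has $q^{1+\delta}<\varphi_z(x)<q$.

Let $k=(u\cdot x_U+w\cdot x_W+t)/p$. A vector $v$ gives the value 1 to $(x,k)$ exactly when $(v-w)\cdot x_W\ge t$, and this event has probability $\varphi_z(x)$. Since $\varphi_z(x)>0$, we have $0\le t<np$, and so $|k|\le2n$.

For $y=0$, note that Lemmas 9 and 10 hold equally for $-a$. Repeat the argument for the event $(v-w)\cdot x_W\le-t$, with $1-t$ in place of $t$ in the congruence and in the definition of $k$. □

### 3.5 The adversary

We first describe how stages are opened and closed. At the start of stage $j$ we will have
$$|S_j|\ge2^n(2p)^{-(j-1)},\qquad\Psi_{2\rho}(S_j)\le3\big((4/3)^{j-1}-1\big)e^{-2c_1n}.\tag{5}$$
This holds for $j=1$. For $j\le J$ it implies that $|S_j|\ge2^{\delta n}$ and $\Psi_{2\rho}(S_j)\le\frac14e^{-c_1n}$.

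To *open* the stage, the adversary applies Lemma 6 to $S_j$. This yields $A$, $\xi$, and a set $Y$ satisfying (1). It then chooses $U$, $W$ and $u$ as in Section 3.3. Every query of the stage uses a point of $Y$, extended by the pattern $\xi$ on $A$ to a point of $S_j$.

The adversary may *close* the stage with any $v\in P^W$. It lets $v_j$ equal $v$ on $W$ and $u$ on $U$. It chooses the entries on $A$ and the residue $\theta_j$ by Lemma 6(b), and sets $\tau_j=(v_j)_A\cdot\xi$. Then (5) holds for $j+1$. All queries of the stage have the pattern $\xi$, so $\tau_j$ cancels the contribution of $A$. Hence the threshold function of Lemma 5 takes on these queries exactly the values given by $v$.

**Proof of Theorem 3** Let $\gamma=e^{-c_4n}$. For non-empty $V\subseteq P^W$ define
$$\Phi(V)=\log|V|-\lambda\log R(V).$$
During a stage the adversary keeps a non-empty set $V$ of vectors that agree with all the values assigned in that stage. Initially $V=P^W$.

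Before each trial it replaces $V$ by a non-empty subset that maximizes $\Phi$. (A similar extremal choice produces spread set systems in [ALWZ21].) If now $\Phi(V)\le3n\log n$, it closes the stage with any member of $V$ and opens the next.

Otherwise $R(V)\ge2n^2$ by (2). Maximality gives $|V'|/|V|\le(R(V')/R(V))^\lambda$ for all non-empty $V'\subseteq V$, so the uniform distribution on $V$ is round.

Suppose that the opponent names $q\le\frac12$. The adversary presents the query from Lemma 11 with $y=1$, and then keeps the members of $V$ that agree with the assigned value. The value 1 leaves a fraction at least $q^{1+\delta}$ of $V$, and the value 0 leaves a fraction at least $1-q$. In both cases $V$ stays non-empty. Since $R(V)$ does not increase, $\Phi$ falls by at most $1+\delta$ times the payment. If $q>\frac12$, the adversary applies Lemma 11 to $1-q$ with $y=0$, with the same effect.

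By (2), the net fall of $\Phi$ during a completed stage is at least
$$|W|\log p-\lambda\log(p\sqrt n)-3n\log n\ge(1-3\delta)n\log p .$$
So the last stage is not completed until the opponent has paid at least
$$J\,\frac{(1-3\delta)n\log p}{1+\delta}>(1-6\delta)n^2 .$$
After any trial, the adversary could close the current stage with a member of $V$ and pass through the remaining stages without queries. By Lemma 5, the values assigned so far therefore agree with a threshold function. Taking $\delta$ small in terms of $\epsilon$ completes the proof. □

## 4 Applications

We now apply these results to particular ways of scoring the learner. Asymptotic statements are as $n\to\infty$.

### 4.1 The total number of mistakes

**Corollary 12** *The optimal mistake bound for $\mathrm{HALF}_n$ is $(1+o(1))n^2$.*

**Proof** By Theorem 1, the constraint $M_++M_-\le M$ has $\mathrm{LFail}=2^{M+1}$. Apply Theorem 4. □

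### 4.2 Separate bounds on the two kinds of mistakes

Let $M_n(K)$ be the least $M$ such that some algorithm guarantees $M_+\le M$ and $M_-\le K$ for $\mathrm{HALF}_n$. Let $H_2$ denote the binary entropy in bits.

**Corollary 13** *(a) If $K/n\to\infty$ and $K/n^2\to0$, then $M_n(K)=K\cdot2^{(1+o(1))n^2/K}$.*

*(b) If $K/n^2\to\kappa\in(0,\infty)$, then $M_n(K)/n^2$ tends to the unique $\mu>0$ with*
$$(\kappa+\mu)\,H_2\Big(\frac\kappa{\kappa+\mu}\Big)=1 .$$

**Proof** For this constraint, $\mathrm{LFail}=\binom{K+M+2}{K+1}$ by [HLL00, Section 3.2].

For (a), fix $r>0$ and let $M=\lfloor K2^{rn^2/K}\rfloor$. Then $K+M=2^{o(n)}$, and
$$\log\mathrm{LFail}=(K+1)\big(rn^2/K+O(1)\big)=(r+o(1))n^2 .$$
By Theorem 4, for large $n$ the constraint can be guaranteed if $r>1$ and cannot be if $r<1$.

For (b), let $M=\lfloor\mu'n^2\rfloor$ with $\mu'>0$ fixed. Then $n^{-2}\log\mathrm{LFail}$ tends to $(\kappa+\mu')H_2(\kappa/(\kappa+\mu'))$. This increases strictly and continuously from 0 to infinity with $\mu'$, so Theorem 4 applies in the same way. □

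### 4.3 Linear loss

**Corollary 14** *Let $b\ge a>0$ satisfy $\log(b/a)=o(n)$, and let $\alpha>1$ solve $\alpha^{-a}+\alpha^{-b}=1$. The best bound on $aM_++bM_-$ that can be guaranteed for $\mathrm{HALF}_n$ is $(1+o(1))\,n^2/\log\alpha$. The same holds with the two costs exchanged.*

**Proof** By scaling we may take $a=1$. For $v\ge0$, the constraint $M_++bM_-\le v$ satisfies $\alpha^v<\mathrm{LFail}\le\alpha^{v+b}$ [HLL00, Theorem 16]. Also, by [HLL00, Theorems 24 and 26],
$$\frac b{\ln(1+b)}\le\frac1{\ln\alpha}\le\frac{2b}{\ln(1+b)} .$$
Thus $b=o(n^2/\log\alpha)$ and $n^2/\log\alpha=2^{o(n)}$. By Theorem 4, the bound $v=n^2/\log\alpha$ can be guaranteed, and the bound $v=(1-\epsilon)n^2/\log\alpha-b$ cannot. Exchanging the costs does not change LFail. □

### 4.4 Regret

Finally, we drop the assumption that the values agree with a target, and allow the learner to randomize. Its *regret* on a sequence is its expected number of mistakes minus the number made by the best member of the class. For any finite class $F$, exponential weighting has regret at most $\sqrt{(T/2)\ln|F|}$ over $T$ trials [CL06]. For $\mathrm{HALF}_n$, the general lower bound of [BPS09], combined with [MT94], gives about $n\sqrt T/4$. We show that the upper bound is the truth.

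**Theorem 15** *If $T/n^2\to\infty$, then the minimax regret for $\mathrm{HALF}_n$ over $T$ trials is $(1+o(1))\,n\sqrt{(T\ln2)/2}$.*

**Proof** Only the lower bound remains. The adversary repeatedly bisects a posterior distribution, as in Horstein's feedback code [Hor63]. Define $\iota>0$ and $\nu>0$ by
$$\iota=\frac{(1+\delta)\nu^2}2=\frac{(1-7\delta)n^2\ln2}T .$$
Then $\nu\to0$. Let $\Lambda=n\ln p$.

After opening a stage, the adversary secretly draws $v$ uniformly from $P^W$. Let $\pi$ be the posterior distribution of $v$ given everything made public, and let $V$ be its support. The adversary repeatedly takes the first of these steps that applies:

1. If $R(V)<2n^2$, or if the stage has lasted $\lceil\Lambda/(\delta\iota)\rceil$ trials, it announces $v$ and closes the stage with it.
2. If some $V'$ violates (3), it announces whether $v\in V'$. This uses no trial and strictly shrinks $V$.
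3. Otherwise $\pi$ is round, and it presents the query from Lemma 11 with $q=\frac12$ and $y=1$. It reports the value given by $v$ with probability $(1+\nu)/2$, and the opposite value otherwise.

In step 3, the probability under $\pi$ that $v$ gives the value 1 is within $\delta/2$ of $\frac12$. So any learner errs with probability at least $(1-\delta\nu)/2$. The threshold function of Lemma 5 errs with probability $(1-\nu)/2$. Each such trial therefore contributes at least $(1-\delta)\nu/2$ to the expected regret.

It remains to show that there are enough trials. Let $H$ denote entropy in nats, and put
$$\Delta=|W|\ln p-H(\pi)+\lambda\ln R(V)\ge0 .$$
By (2), $\Delta\le1.1\delta\Lambda$ at the start of a stage, and $\Delta\ge(1-1.5\delta)\Lambda$ whenever $R(V)<2n^2$.

In step 2, let $r=\pi(V')$. The entropy falls in expectation by at most $r\ln(e/r)$. Since (3) fails, this is less than $r\lambda\ln(R(V)/R(V'))$. So $\Delta$ does not increase in expectation.

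In step 3 the support does not change. The entropy falls in expectation by at most the capacity of the noisy report, which is $\nu^2/2+O(\nu^4)\le\iota$.

Let $D$ be the number of trials in the stage, and condition on all earlier stages. By optional stopping, the final value of $\Delta$ has mean at most $1.1\delta\Lambda+\iota\,\mathbf ED$. If the limit on the length of the stage is reached with probability at least $\delta$, then $\mathbf ED\ge\Lambda/\iota$. If not, then
$$\iota\,\mathbf ED\ge(1-\delta)(1-1.5\delta)\Lambda-1.1\delta\Lambda\ge(1-4\delta)\Lambda .$$
In either case $\mathbf ED\ge(1-4\delta)\Lambda/\iota$, while $D\le2\Lambda/(\delta\iota)$ always.

Since $J\to\infty$, Azuma's inequality shows that with probability $1-o(1)$ the $J$ stages contain at least $(1-5\delta)J\Lambda/\iota$ trials. This is at least $T$, because $J\Lambda\ge(1-2\delta)n^2\ln2$.

The learner is shown the first $T$ trials. If there are fewer, we add trials with a fixed instance and fair random values, which contribute zero in expectation. The expected regret is at least $(1-o(1))(1-\delta)\nu T/2$. The sequence does not depend on the predictions, so some fixed sequence achieves this. Letting $\delta$ tend to 0 completes the proof. □
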